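# Stationary points across the boundary of feasibility: a structure theorem and a well-posed SQP subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Han call a point stationary for a nonlinear program if it is a Kuhn–Tucker point, a Fritz John point, or an infeasible stationary point of the constraint violation. We show how these three classes fit together. Let $C^1$ data be perturbed by arbitrary affine functions. For inequality constraints, and more generally for any constraint cone with interior, the graph of the stationary points is homeomorphic to the space of perturbations, with the Fritz John points forming a hyperplane between the other two classes. With equality constraints the graph can be singular, but it is again a Euclidean space once normalized multipliers are recorded. Hence, for semialgebraic programs on a compact convex set, paths of stationary points and multipliers have no end points after a generic perturbation.

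The proof uses a convex subproblem whose solution is Hölder continuous in the data without any qualification of the inequality constraints. This subproblem also gives an iteration of order $3/2$, uniformly over all nearby programs, feasible or not, near a feasible stationary point that need not have Lagrange multipliers. Here we assume independent equality gradients, a single linear relation among the objective and active gradients, and a positive definite Lagrangian Hessian. Finally, a polynomial example shows that the Burke–Han method can have a nonstationary cluster point.

*Key words:* Sequential quadratic programming, infeasibility, parametric programming, constraint qualifications.

## 1. Introduction

This paper concerns the nonlinear program

$$\min_{x\in X} f(x)\quad\text{subject to}\quad c(x)\in K, \tag{1.1}$$

where $F=(f,c):\mathbb R^n\to\mathbb R^{1+m}$ is continuously differentiable, $X$ is a nonempty closed convex set, and $K\ne\mathbb R^m$ is a closed convex cone. The *standard case* is $X=\mathbb R^n$ and $K=\mathbb R^{m_1}_-\times\{0\}^{m_2}$. We do not assume that (1.1) is feasible. Its violation is measured by

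$$\phi(x):=\operatorname{dist}(c(x)\,|\,K)$$

in an arbitrary norm.

Burke and Han [7] designed a sequential quadratic programming (SQP) method for the standard case that tolerates inconsistent linearizations (see also [5]). It has three possible outcomes: a Kuhn–Tucker point, a feasible point at which the Mangasarian–Fromovitz constraint qualification (MFCQ) fails, or an infeasible stationary point of $\phi$. They call points of the second kind Fritz John points.

The existing theory is weakest at these points. In parametric programming, Kuhn–Tucker points generically lie on curves as long as the MFCQ holds (Kojima and Hirabayashi [16]). The curves can end where it fails (Jongen, Jonker and Twilt [14]), which is a basic obstacle to path following [12]. The result closest to ours is due to Günzel [13]. For generic smooth families with inequality constraints only, he proves that the closure of the Kuhn–Tucker set is a manifold with boundary, the boundary being the set where the MFCQ fails.

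On the algorithmic side, Byrd, Curtis and Nocedal [8] and Burke, Curtis and Wang [6] obtain fast local convergence to infeasible stationary points, complementing the classical theory at regular Kuhn–Tucker points. These results concern a fixed program. They do not cover Fritz John points, and they give no uniform estimate as the program passes from feasible to infeasible.

We prove the following.

1. If $K$ has interior, the infeasible stationary points exactly continue the Kuhn–Tucker manifold past its boundary. Over the space of affine perturbations of any $C^1$ program, the whole stationary set is an unknotted Euclidean space (Theorem 4.1).
2. For every cone, the set of stationary points together with their normalized multipliers is a Euclidean space. With equality constraints the multipliers cannot in general be omitted (Theorem 5.1).
3. For generically perturbed semialgebraic families with $X$ compact, the corresponding sets are manifolds without boundary, for any number of parameters (Theorem 6.1).
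4. In the standard case, under hypotheses (H1)–(H3) of Section 7, one iteration converges with order $3/2$ on both sides of the boundary of feasibility and on the boundary itself. Its neighborhood and constants are uniform (Theorem 7.1).

Burke and Han state as their goal that every cluster point of their method should be stationary [7, end of Section 5]. For bounded sequences they prove that one cluster point is. We show in Section 9 that the stronger statement is false.

Several ideas are borrowed. The form of Theorem 4.1 is modeled on the structure theorem for Nash equilibria of Kohlberg and Mertens [15] and its refinement in [11]. Convex quadratic normal forms are used in [13]. Adding a quadratic term to each linearized constraint is the device of the moving balls method [2], which works with feasible iterates under the MFCQ. Giving feasibility priority over the objective is the principle of [7], pursued further in [10]. Normalized multipliers are used in parametric programming in [19].

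Section 2 proves a comparison lemma on which most of the paper rests. Section 3 introduces the subproblem. Sections 4–6 contain the structure theory, and Sections 7 and 8 the algorithmic results. Section 9 gives two examples.

The following notation is used throughout.

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the given norm on $\mathbb R^m$, and $\|\cdot\|_0$ is its dual.
- $K^0$ is the polar of $K$, and $U:=\{u\in K^0:\|u\|_0\le1\}$. Thus $\operatorname{dist}(z|K)=\max_{u\in U}u^Tz$.
- $N(x|C)$ is the normal cone to a convex set $C$, and $P_C$ is the Euclidean projection onto $C$.
- For $\xi=(a,A,b)\in\mathbb R^n\times\mathbb R^{m\times n}\times\mathbb R^m=:\mathbb R^N$, we put $\ell_\xi(x):=(a^Tx,\,Ax+b)$.
- A program is identified with its map $F$. The set $X$, the cone and the norm stay fixed unless we say otherwise.

## 2. Stationary pairs

**Definition 2.1.** A point $x\in X$ and a vector $w=(u_0,u)\ne0$ form a *stationary pair* of $F$ if

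$$u_0\ge0,\qquad u\in K^0,\qquad u_0\,\phi(x)=0,\qquad u^Tc(x)=\|u\|_0\,\phi(x), \tag{2.1}$$

$$-F'(x)^Tw\in N(x|X). \tag{2.2}$$

We then call $x$ a *stationary point* and $w$ a *multiplier*. The pair is *normalized* if $u_0+\|u\|_0=1$. A feasible stationary point is a *Fritz John point* if it has a multiplier with $u_0=0$, and a *regular Kuhn–Tucker point* otherwise.

In the standard case these are the stationary points of [7]. At a feasible point, a multiplier with $u_0=0$ exists exactly when the MFCQ fails. At an infeasible point, (2.1) and (2.2) say that $0\in\partial\phi(x)$. Note that stationarity and its type depend only on $x$, $c(x)$ and $F'(x)$.

For $u\in U$ put $w(u):=(1-\|u\|_0,\,u)$.

**Lemma 2.1.** *(1) The vector $w(u)$ satisfies (2.1) if and only if $c(x)\in N(u|U)$.*

*(2) If $X$ is compact, then $F$ has a stationary point.*

*(3) Let $X$ be compact, and let $F_t(x)$ and $F_t'(x)$ be continuous in $(t,x)$ for $t\in[t_0,t_1]$. Then the set of $(t,x,u)$ for which $(x,w(u))$ is a stationary pair of $F_t$ has a connected subset that projects onto $[t_0,t_1]$.*

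**Proof.** The inclusion in (1) means that $u^Tc(x)=\phi(x)$. If $\phi(x)=0$, this is (2.1). If $\phi(x)>0$, it forces $\|u\|_0=1$, because $u^Tc(x)\le\|u\|_0\phi(x)$. It is then again equivalent to (2.1).

The normalized stationary pairs therefore correspond to the fixed points of the continuous map

$$(x,u)\mapsto\big(P_X(x-F'(x)^Tw(u)),\ P_U(u+c(x))\big)$$

of $X\times U$ into itself. Brouwer's theorem gives (2). Browder's theorem [4] states that the fixed points of a continuous one-parameter family of self-maps of a compact convex set contain a connected set spanning the parameter interval. This gives (3). □

Order $\mathbb R^{1+m}$ by feasibility first. That is, write $(\tau',z')\preceq(\tau,z)$ if $\operatorname{dist}(z'|K)<\operatorname{dist}(z|K)$, or if these distances are equal and $\tau'\le\tau$. Every stationary pair satisfies

$$y\preceq F(x)\quad\Longrightarrow\quad w^Ty\le w^TF(x). \tag{2.3}$$

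Indeed, for $y=(\tau,z)$ we have $u^Tz\le\|u\|_0\phi(x)=u^Tc(x)$. If $u_0>0$, then both distances vanish, and so $\tau\le f(x)$.

**Lemma 2.2.** *Let $(x,w)$ and $(\tilde x,\tilde w)$ be stationary pairs of $F$ and $\tilde F$, respectively. Suppose that $w^TF$ and $\tilde w^T\tilde F$ are strongly convex with modulus $\mu>0$ on the segment $[x,\tilde x]$. Then*

$$\tfrac\mu2|x-\tilde x|^2\le\max\big\{w^T(F-\tilde F)(\tilde x),\ \tilde w^T(\tilde F-F)(x)\big\}.$$

**Proof.** Any two vectors are comparable under $\preceq$, so by symmetry we may assume that $\tilde F(\tilde x)\preceq F(x)$. Strong convexity and (2.2), followed by (2.3), give

$$\tfrac\mu2|x-\tilde x|^2\le w^TF(\tilde x)-w^TF(x)\le w^TF(\tilde x)-w^T\tilde F(\tilde x).\qquad\square$$

**Remark.** The usual stability argument divides the two optimality inequalities by $u_0$ and $\tilde u_0$ and adds them, which requires bounded Lagrange multipliers. Here the order selects one of the two inequalities, and no division takes place.

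For example, take inequality constraints and the $l_\infty$-norm. Suppose that all functions in two programs are $\mu$-strongly convex and that corresponding functions differ by at most $\delta$. Then their stationary points differ by at most $\sqrt{2\delta/\mu}$, whether or not either program is feasible.

## 3. The modified subproblem

Fix $e\in-K$ and put $\bar e:=(1,e)$. If $K$ has interior, we take $-e\in\operatorname{int}K$. In the standard case, we take the first $m_1$ components of $e$ to be positive.

For $x\in X$ and a positive definite matrix $H$, let $Q(x,H)$ be the program in $d\in X-x$ given by the map

$$d\mapsto F(x)+F'(x)d+\tfrac12(d^THd)\,\bar e. \tag{3.1}$$

Thus the objective and the inequality constraints all share one quadratic form.

When $H=I$, the substitution $y=x+d$ turns (3.1), up to a constant in the objective, into the program

$$Q_\xi(y):=\ell_\xi(y)+\tfrac12|y|^2\bar e,\qquad y\in X,$$

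with $\xi=\chi(x)$, where

$$\chi(x):=\big(\nabla f(x)-x,\ \ c'(x)-ex^T,\ \ c(x)-c'(x)x+\tfrac12|x|^2e\big).$$

When $X=\mathbb R^n$, the substitution $y=H^{1/2}d$ reduces $Q(x,H)$ to a program $Q_\xi$ for every $H$.

Let $\Omega$ be the set of $\xi=(a,A,b)$ for which there is no $u$ satisfying

$$u\in K^0,\qquad\|u\|_0=1,\qquad u^Te=0,\qquad u^T(Ay+b)\ge0\ \text{ for all }y\in X. \tag{3.2}$$

The set $\Omega$ is open, by compactness of the unit sphere. If $K$ has interior, then $\Omega=\mathbb R^N$. In the standard case, $\xi\in\Omega$ if and only if the last $m_2$ rows of $A$ are linearly independent.

**Theorem 3.1.** *For $\xi\in\Omega$, the program $Q_\xi$ has exactly one stationary point $S(\xi)$. It is the unique minimizer of $Q_\xi$ over $X$ for the order $\preceq$. The map $S$ is locally Hölder continuous on $\Omega$ with exponent $1/2$.*

**Proof.** Fix $\bar\xi\in\Omega$, and let $X_R:=\{y\in X:|y|\le R\}$ for $R\le\infty$. We claim that there are $\gamma>0$, $R_0<\infty$ and a bounded neighborhood $V$ of $\bar\xi$ with the following property. If $\xi\in V$ and $R\ge R_0$, then every normalized stationary pair $(y,w)$ of $Q_\xi$ relative to $X_R$ satisfies $w^T\bar e\ge\gamma$.

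Both terms of $w^T\bar e=u_0+u^Te$ are nonnegative. Hence $w^TQ_\xi$ is convex and $y$ minimizes it over $X_R$. By (2.1), for every $y'\in X_R$,

$$w^TQ_\xi(y')\ge w^TQ_\xi(y)\ge u_0\big(a^Ty+\tfrac12|y|^2\big)\ge-\tfrac12u_0|a|^2 .$$

If the claim were false, we could let $\xi\to\bar\xi$, $R\to\infty$ and $w^T\bar e\to0$ in this inequality. Then $u_0\to0$, and a cluster point of the vectors $u$ would satisfy (3.2) for $\bar\xi$. This proves the claim.

Any such $y$ is the projection of $-(u_0a+A^Tu)/(w^T\bar e)$ onto $X_R$. It is therefore bounded independently of $\xi\in V$ and $R$. Lemma 2.1 provides a stationary pair for each finite $R$ with $X_R\neq\emptyset$. For large $R$ the bound $|y|\le R$ is inactive, so this pair is stationary relative to $X$.

For $\xi,\tilde\xi\in V$, Lemma 2.2 with $\mu=\gamma$ bounds the squared distance between any stationary points of $Q_\xi$ and $Q_{\tilde\xi}$ by a constant times $|\xi-\tilde\xi|$. This proves uniqueness and Hölder continuity.

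Finally, if $Q_\xi(y')\preceq Q_\xi(S(\xi))$, then (2.3) and the strong convexity of $w^TQ_\xi$ give $y'=S(\xi)$. □

We call this stationary point the *solution* of the subproblem. Whenever the theorem applies, $d=0$ solves $Q(x,H)$ if and only if $x$ is stationary for $F$.

The exponent $1/2$ is sharp. The minimizer of $y+\frac12y^2$ subject to $\frac12y^2\le t$ is $-\sqrt{2t}$ for small $t\ge0$.

## 4. The structure of the stationary set

Define

$$G:=\{(x,\xi)\in X\times\mathbb R^N:\ x\text{ is stationary for }F+\ell_\xi\}.$$

**Theorem 4.1.** *Suppose that $K$ has interior. Let $F$ be any $C^1$ map, and let the norm be arbitrary.*

*(1) The map $\Theta(x,\xi):=\xi+\chi(x)$ is a homeomorphism of $G$ onto $\mathbb R^N$.*

*(2) There is a homeomorphism of $\mathbb R^n\times\mathbb R^N$ that carries $G$ onto $\{0\}\times\mathbb R^N$. It carries the Fritz John points onto a hyperplane of this subspace, the regular Kuhn–Tucker points onto one of the open half-spaces it bounds, and the infeasible stationary points onto the other.*

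*(3) If $X$ is compact, the projection $(x,\xi)\mapsto\xi$ from $G$ to $\mathbb R^N$ is proper and has degree one for the orientation given by $\Theta$.*

**Proof.** The programs $F+\ell_\xi$ and $Q_{\xi+\chi(x)}$ have the same constraint values and the same derivatives at $x$. By Theorem 3.1,

$$(x,\xi)\in G\quad\Longleftrightarrow\quad x=S(\xi+\chi(x)). \tag{4.1}$$

Hence $\Theta$ has the continuous inverse

$$\zeta\mapsto\big(S(\zeta),\ \zeta-\chi(S(\zeta))\big),$$

which proves (1). If $X$ is compact, the second component of this inverse differs from the identity by a bounded map. This proves (3).

For (2), compose the homeomorphisms $(x,\xi)\mapsto(x,\xi+\chi(x))$ and $(x,\zeta)\mapsto(x-S(\zeta),\zeta)$. By (4.1) the result carries $G$ onto $\{0\}\times\mathbb R^N$. It remains to locate the three classes.

The set $B:=\{u\in K^0:u^Te=1\}$ is a compact convex base of $K^0$. Let $c_\zeta$ be the constraint map of $Q_\zeta$, and put

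$$v(\zeta):=\min_{y\in X}\max_{u\in B}u^Tc_\zeta(y)=\max_{u\in B}\min_{y\in X}u^Tc_\zeta(y).$$

The equality is the minimax theorem. The function $v$ is continuous, because the minimizing $y$ is locally bounded in $\zeta$.

By the first expression, $Q_\zeta$ is infeasible exactly when $v(\zeta)>0$. By Theorem 3.1, this is exactly when $S(\zeta)$ is infeasible.

Now let $S(\zeta)$ be feasible. By convexity, $(0,u)$ with $u\in B$ is a multiplier at $S(\zeta)$ if and only if $u^Tc_\zeta\ge0$ on $X$. By the second expression, $S(\zeta)$ is therefore a Fritz John point exactly when $v(\zeta)=0$.

With $\zeta_0:=(0,0,e)$ we have $v(\zeta+\tau\zeta_0)=v(\zeta)+\tau$. Let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $\zeta_0$. Then $\zeta\mapsto(\zeta^\perp,v(\zeta))$ is a homeomorphism of $\mathbb R^N$ onto $\mathbb R^{N-1}\times\mathbb R$, and the three classes are distinguished by the sign of its last coordinate. □

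The same construction shows that the definition of Burke and Han cannot be tightened.

**Corollary 4.1.** *Suppose that $K$ has interior. Consider a test that depends only on $x$, $c(x)$ and $F'(x)$, and that accepts only stationary points. If it accepts some point of every program $Q_\zeta$, then it accepts every stationary point of every program.*

**Proof.** If $x$ is stationary for $F$, then it is the only stationary point of $Q_{\chi(x)}$. The test must accept it for that program, and it cannot distinguish that program from $F$ at $x$. □

## 5. Equality constraints

Consider the program $\min x$ subject to $x^2=t$. In the $(t,x)$-plane its stationary points form the parabola $t=x^2$ together with the line $x=0$, so four branches meet at the origin. Two of them carry $u>0$ and two carry $u<0$. Recording $u$ thus separates the set into two disjoint curves.

Recording the multiplier removes the singularities in general. Put

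$$\tilde G:=\{(x,u,\xi)\in X\times U\times\mathbb R^N:\ (x,w(u))\text{ is a stationary pair of }F+\ell_\xi\}.$$

**Theorem 5.1.** *(1) For every $K$, every norm and every $C^1$ map $F$, the set $\tilde G$ is homeomorphic to $\mathbb R^N$.*

*(2) Consider the standard case with $1\le m_2\le n$, and let $(x,\xi)\in G$. If the equality gradients of $F+\ell_\xi$ at $x$ are independent, then $G$ is an $N$-dimensional manifold near $(x,\xi)$. If they are dependent and $x$ is feasible, then $G$ is not a manifold near $(x,\xi)$.*

**Proof.** (1) For $(x,u,\xi)\in\tilde G$ put

$$M:=(F+\ell_\xi)'(x),\qquad z:=c(x)+Ax+b,\qquad\nu:=-M^Tw(u).$$

By Lemma 2.1, the conditions defining $\tilde G$ are $\nu\in N(x|X)$ and $z\in N(u|U)$. Following Minty [17], set $p:=x+\nu$ and $q:=u+z$. The conditions then read $x=P_X(p)$ and $u=P_U(q)$.

The unit vector $w(u)/|w(u)|$ has a nonnegative first component. Hence the reflection $R(u)$ of $\mathbb R^{1+m}$ that exchanges it with $(-1,0,\dots,0)$ depends continuously on $u$. The first row of $R(u)M$ is $\nu^T/|w(u)|$. Let $Y\in\mathbb R^{m\times n}$ consist of the other rows.

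The map $(x,u,\xi)\mapsto(p,q,Y)$ is continuous. Conversely, an arbitrary triple $(p,q,Y)\in\mathbb R^N$ determines $x,\nu,u,z$, then $M$, then $(a,A)$, and finally $b$, all continuously. This gives the inverse.

(2) The equality gradients are independent exactly when $\xi+\chi(x)\in\Omega$. As in (4.1), $\Theta$ maps this open part of $G$ homeomorphically onto $\Omega$.

For the last assertion, use $(x,M,z)$ as coordinates on $\mathbb R^n\times\mathbb R^N$. Let $M_0$ be the first row of $M$, and let $J$ consist of its equality rows. Among the feasible points with $\operatorname{rank}J<m_2$, those with the following properties are dense:

- all inequalities are strict;
- $J$ has rank $m_2-1$;
- $M_0$ is not in the row space of $J$.

Manifold points form an open subset of $G$, so it suffices to treat a point with these properties.

Near such a point, let $Z$ be defined by feasibility and by the condition that $M_0$ and the rows of $J$ span a space of dimension $m_2$. Then $Z$ is a manifold of codimension $m_2+(n-m_2)=n$, hence of dimension $N$. A linear relation among these rows is a multiplier after a possible change of sign, so $Z\subset G$.

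Choose $v\ne0$ with $J^Tv=0$. Replacing $J$ by $J+\tau vM_0$ gives nearby points of $Z$ at which $J$ has full rank. So if $G$ were a manifold near our point, its dimension would be $N$. By invariance of domain, $Z$ would then be a neighborhood of the point in $G$.

Now scale $u=(0,v)$ so that $\|u\|_0=1$, and choose $z'$ with $\|z'\|=u^Tz'=1$. For $\tau>0$,

$$\operatorname{dist}(z+\tau z'|K)=\tau=u^T(z+\tau z').$$

Thus $(x,M,z+\tau z')$ lies in $G$ and is infeasible. It does not lie in $Z$, which is a contradiction for small $\tau$. □

## 6. Parametric families

In this section $X$ is compact, and $X$, $K$ and the norm are semialgebraic. We use three known results.

- *Hardt's theorem* [3, Theorem 9.3.2]. The target of a continuous semialgebraic map has a finite semialgebraic partition over each piece of which the map is semialgebraically a product.
- *Triangulation* [3, Theorem 9.2.1]. A compact semialgebraic set can be triangulated compatibly with given semialgebraic subsets. In particular, a locally compact semialgebraic set is semialgebraically homeomorphic to an open subset of a compact polyhedron.
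- *The theorem of Shiota and Yokoi* [21]. Polyhedra that are homeomorphic by a locally subanalytic map, in particular by a semialgebraic one, are piecewise linearly (PL) homeomorphic.

**Theorem 6.1.** *Let $T\subset\mathbb R^k$ be nonempty, open and semialgebraic, and let $\rho:T\to(0,\infty)$ be continuous and semialgebraic. Let $F_t(x)$ be semialgebraic in $(t,x)$, with $F_t(x)$ and $F_t'(x)$ continuous. Then the following holds for all $\xi$ outside a semialgebraic set of dimension less than $N$.*

*(1) The set $\Sigma_\xi$ of all $(t,x,u)$ for which $(x,w(u))$ is a stationary pair of $F_t+\rho(t)\ell_\xi$ is a $k$-dimensional topological manifold without boundary. If $K$ has interior, so is the set of the corresponding pairs $(t,x)$.*

*(2) If $T$ is an open interval, some component of $\Sigma_\xi$ is homeomorphic to $\mathbb R$ and projects onto $T$.*

*(3) If $k=0$ and $K$ has interior, the number of stationary points is finite and odd, and none of them is a Fritz John point.*

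**Proof.** The homeomorphism of Theorem 5.1(1) is semialgebraic, and it and its inverse depend continuously on $t$. So the set of all $(t,x,u,\xi)$ with $(t,x,u)\in\Sigma_\xi$ is semialgebraically homeomorphic to $T\times\mathbb R^N$.

Apply Hardt's theorem to the projection of this set to $\xi$, and discard the boundaries of the pieces. Each remaining $\xi$ lies in an open cube $W$ such that $\Sigma_\xi\times W$ is semialgebraically homeomorphic to an open subset of $\mathbb R^{k+N}$.

The set $\Sigma_\xi$ is locally compact, and it is nonempty by Lemma 2.1. Replace it by a polyhedron $P$. By the theorem of Shiota and Yokoi, $P\times W$ is a PL manifold. If $\Lambda$ is the link of a point of $P$, then the join of $\Lambda$ with an $(N-1)$-sphere is therefore a PL sphere of dimension $k+N-1$. In this sphere, $\Lambda$ is the link of an $(N-1)$-simplex, so $\Lambda$ is a PL sphere of dimension $k-1$ [20, Chapter 2]. Hence $P$ is a $k$-manifold. Using Theorem 4.1 in place of Theorem 5.1 gives the second statement of (1).

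For (2), note that $\Sigma_\xi$ has finitely many components. By Lemma 2.1(3), each compact subinterval of $T$ is covered by one of them. Hence one component covers $T$. It is a noncompact connected 1-manifold, and so is homeomorphic to $\mathbb R$.

For (3), the projection from $G$ is a finite trivial covering over $W$. Each sheet contributes $\pm1$ to the degree, which equals one. The Fritz John points form a semialgebraic set of dimension $N-1$ by Theorem 4.1(2), so their image can be discarded as well. □

In particular, we obtain a homotopy that succeeds with probability one and ends at the unperturbed program. Unlike homotopies aimed at Kuhn–Tucker points alone [22], it needs no assumption on the feasible set, although it may of course end at an infeasible stationary point.

**Corollary 6.1.** *Let $F$ be semialgebraic and $C^1$. Choose $\bar z\notin K$, and put*

$$F_t(x):=\big(f(x),\ tc(x)+(1-t)(1+|x|^2)\bar z\big),\qquad\rho(t):=1-t,\qquad T:=(-1,1).$$

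*For almost all sufficiently small $\xi$, the perturbed program at $t=0$ has exactly one stationary point. Its pairs lie on one curve of $\Sigma_\xi$. In one of its two directions this curve converges to a point $(1,x,u)$, where $x$ is stationary for $F$.*

**Proof.** Put $\delta:=\operatorname{dist}(\bar z|K)$, and let $\|Ax+b\|<\delta/2$ on $X$. At $t=0$ the violation exceeds $\delta/2$ everywhere. So every normalized stationary pair has $u_0=0$ and

$$(1+|x|^2)\,u^T\bar z>\phi(x)-\delta/2>0 .$$

Its Lagrangian is thus strongly convex, and Lemma 2.2 shows that $x$ is unique. The corresponding vectors $u$ form a convex set. They therefore all lie on the component given by Theorem 6.1(2).

This component is proper over $T$ and covers $T$, so $t\to1$ along one of its ends. A bounded semialgebraic curve has a limit at each end, and conditions (2.1) and (2.2) pass to the limit. □

## 7. Local convergence

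We now consider the standard case with an arbitrary norm. Call a multiplier *scaled* if $w^T\bar e=1$. For every scaled multiplier, the Lagrangian of (3.1) has Hessian $H$. This holds whether $u_0$ is positive or zero, and it suggests the iteration

$$H:=\nabla^2(w^TF)(x),\qquad\mathcal T_F(x,w):=(x+d,\ w^+), \tag{7.1}$$

where $(d,w^+)$ is a scaled stationary pair of $Q(x,H)$. There is no penalty parameter.

Let $(\bar x,\bar w)$ be a stationary pair of a program $\bar F$, with $\bar x$ feasible. Suppose that $\bar F$ has $L$-Lipschitz second derivatives on a closed ball $D$ about $\bar x$. We assume the following.

**(H1)** The equality gradients at $\bar x$ are linearly independent.

**(H2)** Up to a factor, $\bar w$ is the only linear relation among the objective gradient and the gradients of the constraints that vanish at $\bar x$.

**(H3)** $\bar H:=\nabla^2(\bar w^T\bar F)(\bar x)$ is positive definite.

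By (H1) we have $\bar w^T\bar e>0$, and we take $\bar w$ to be scaled. If $\bar u_0>0$, then (H2) says that the active constraint gradients are independent. If $\bar u_0=0$, then (H2) implies that $\bar x$ has no Lagrange multipliers. Strict complementarity is not assumed.

Distances between pairs are measured in the norm $|x|+|w|$.

**Theorem 7.1.** *Under (H1)–(H3) there are $r,\eta,\kappa>0$ with the following property. Let $V$ be the closed ball of radius $r$ about $(\bar x,\bar w)$. Let $F$ have $L$-Lipschitz second derivatives on $D$, with $\|F-\bar F\|_{C^2(D)}\le\eta$. Then $F$ has exactly one scaled stationary pair $(x^*,w^*)$ in $V$, and $\mathcal T_F$ is a single-valued map of $V$ into itself. Moreover, if $\varepsilon$ and $\varepsilon^+$ are the distances from $(x,w)\in V$ and from $\mathcal T_F(x,w)$ to $(x^*,w^*)$, then*

$$\varepsilon^+\le\kappa\,\varepsilon^{3/2}\le\varepsilon/4. \tag{7.2}$$

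The point $x^*$ may belong to any of the three classes, and the constants do not depend on which.

**Proof.** *The subproblem.* By (H1) and Theorem 3.1, the solution $d$ is a continuous function of the data $(c(x),F'(x),H)$ near $(\bar c(\bar x),\bar F'(\bar x),\bar H)$. At the latter point it vanishes.

Let $I$ consist of the index of the objective and those of the constraints that vanish at $\bar x$. Suppose that $u\in K^0$ and $u^Tz=\|u\|_0\operatorname{dist}(z|K)$, and let $\hat z$ be a nearest point of $K$ to $z$. Then $u^T\hat z\ge0$, so $u^T\hat z=0$. If $z$ is near $\bar c(\bar x)$, so is $\hat z$. Hence all multipliers that occur below are supported on $I$.

By (H2), there is a $\beta$ such that

$$|w'|\le\beta\big(|M^Tw'|+|\bar e^Tw'|\big) \tag{7.3}$$

for all $w'$ supported on $I$ and all $M$ near $\bar F'(\bar x)$. A multiplier of the subproblem satisfies $M^Tw^+=0$ with $M=F'(x)+\bar e\,d^TH$. By (7.3) it can be scaled, and the scaled multiplier is unique and continuous in the data.

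Thus, for small $r$ and $\eta$, the map $\mathcal T_F$ is well defined and continuous on $V$, and its values are as close to $(\bar x,\bar w)$ as we wish. Its fixed points are exactly the scaled stationary pairs of $F$ in $V$.

*The estimate.* Suppose that $(x^*,w^*)\in V$ is a fixed point, and write $(x^+,w^+):=\mathcal T_F(x,w)$. The constants $\kappa_j$ below do not depend on $F$, $r$ or $\eta$, once $r$ and $\eta$ are small.

Let $\hat F(y)$ be the model (3.1) with $d=y-x$. For scaled $w'$ near $\bar w$, the function $E_{w'}:=w'^T(F-\hat F)$ vanishes at $x$ together with its gradient. Its Hessian at $x$ is $\nabla^2((w'-w)^TF)(x)$. Therefore

$$|E_{w'}(y)|\le\kappa_1\big(|w'-w|+|y-x|\big)|y-x|^2,\qquad|\nabla E_{w'}(y)|\le\kappa_1\big(|w'-w|+|y-x|\big)|y-x|.$$

By (H3), both $w^{*T}F$ and $w^{+T}\hat F$ are strongly convex near $\bar x$ with a fixed modulus $\mu$. Lemma 2.2 gives

$$\tfrac\mu2|x^+-x^*|^2\le\max\{E_{w^*}(x^+),\,-E_{w^+}(x^*)\}\le\kappa_1(\varepsilon+\varepsilon^+)^3 .$$

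For the multipliers we have

$$F'(x^*)^T(w^+-w^*)=F'(x^*)^Tw^+=\nabla E_{w^+}(x^*)+H(x^*-x^+).$$

Since $\bar e^T(w^+-w^*)=0$, inequality (7.3) yields

$$|w^+-w^*|\le\kappa_2\big((\varepsilon+\varepsilon^+)^2+|x^+-x^*|\big).$$

Altogether, $\varepsilon^+\le\kappa_3(\varepsilon+\varepsilon^+)^{3/2}$. For small $r$ and $\eta$ we have $\kappa_3(\varepsilon+\varepsilon^+)^{1/2}\le\frac12$. Then $\varepsilon^+\le\varepsilon$, and so $\varepsilon^+\le\kappa\varepsilon^{3/2}$ with $\kappa:=3\kappa_3$. Choosing $r$ with $\kappa\sqrt{2r}\le\frac14$ gives (7.2). In particular, there is at most one fixed point.

*Existence.* The estimate applies to $\bar F$ and its fixed point $(\bar x,\bar w)$. So $\mathcal T_{\bar F}$ maps $V$ into the concentric ball of radius $r/4$. The solution and multiplier of the subproblem are uniformly continuous on a compact neighborhood of the reference data. Hence, after reducing $\eta$, the map $\mathcal T_F$ sends $V$ into itself. Brouwer's theorem provides the fixed point. □

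**Remarks.** (1) The order $3/2$ also occurs in the method of Anitescu [1], which uses the Hessian of every constraint and assumes the MFCQ.

(2) Hypothesis (H3) is stronger than the usual strong second-order condition. For $m_2=0$ and the $l_\infty$-norm, the usual condition suffices after a familiar reformulation. Replace each component $F_j$ by $(\exp(\tau F_j)-1)/\tau$. This leaves the stationary points unchanged, and it replaces $\bar H$ by a positive multiple of

$$\bar H+\tau\sum_j\bar w_j\nabla\bar F_j(\bar x)\nabla\bar F_j(\bar x)^T.$$

This matrix is positive definite for large $\tau$ if $\bar H$ is positive definite on the subspace orthogonal to the gradients with $\bar w_j>0$.

## 8. The model algorithm

The algorithm of this section is restricted to inequality constraints: $K=\mathbb R^m_-$ and $X=\mathbb R^n$. Scale $e$ so that $u^Te\ge\|u\|_0$ for all $u\ge0$. The line search follows the phase I–phase II principle of Polak, Trahan and Mayne [18], and the safeguard in step (2) is of a standard kind.

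Given $x_i$, proceed as follows.

(1) Let $(d_i,w_i)$ be a scaled stationary pair of $Q(x_i,I)$. If $d_i=0$, stop.

(2) Starting from $(x_i,w_i)$, apply (7.1) repeatedly. Discard this attempt as soon as $H$ is not positive definite, or a step in $(x,w)$ is more than half as long as the preceding one.

(3) Set $x_{i+1}:=x_i+\lambda d_i$, where $\lambda$ is the largest of $1,\frac12,\frac14,\dots$ such that

$$\phi(x_{i+1})\le\max\{0,\ \phi(x_i)-\tfrac14\lambda|d_i|^2\}$$

and, if $\phi(x_i)=0$, also $f(x_{i+1})\le f(x_i)-\frac14\lambda|d_i|^2$.

**Theorem 8.1.** *Let $F$ have locally Lipschitz second derivatives. Then one of the following occurs.*

*(a) The algorithm stops at a stationary point.*

*(b) Some attempt in step (2) is never discarded, and it converges to a stationary pair. If this pair is feasible and satisfies (H2) and (H3), the order of convergence is at least $3/2$.*

*(c) The sequence $\{x_i\}$ is infinite and every cluster point is stationary. In this case no feasible cluster point satisfies both (H2) and (H3).*

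**Proof.** Let $d$ solve $Q(x,I)$. By Theorem 3.1, $d$ is continuous in $x$, and it is no worse than $0$ in the order $\preceq$. Hence, for $u\ge0$ with $\|u\|_0=1$ and for $0\le\lambda\le1$,

$$u^T\big(c(x)+\lambda c'(x)d\big)\le\phi(x)-\tfrac12\lambda|d|^2 .$$

If $\phi(x)=0$, we also have $\nabla f(x)^Td\le-\frac12|d|^2$. It follows that step (3) is well defined, and that $\lambda$ and $|d|$ are bounded away from zero near any nonstationary point.

Suppose that such a point is a cluster point of $\{x_i\}$. If all iterates are infeasible, then $\phi(x_i)$ is decreasing and drops by a fixed amount infinitely often, which is impossible. Otherwise the iterates are eventually feasible, and the same happens to $f(x_i)$. This contradicts the convergence of $f(x_i)$ along a subsequence.

Next, let a feasible cluster point $\bar x$ satisfy (H2) and (H3). Along a subsequence $x_i\to\bar x$ and $d_i\to0$, and then $w_i\to\bar w$ by (7.3). So some attempt starts in the ball $V$ of Theorem 7.1. By (7.2), the ratio of successive step lengths is at most $\frac54\cdot\frac14/\frac34<\frac12$. This attempt is never discarded, which completes the proof of (c).

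An attempt that is never discarded has summable steps. Conditions (2.1) and (2.2) for the subproblems pass to the limit, so the limit is a stationary pair. Theorem 7.1 gives the rate in (b). □

**Computation.** For the $l_\infty$-norm and $e=(1,\dots,1)$, the subproblem reduces to quadratic programming. First solve

$$\min_d\ \max_j\{c_j(x)+\nabla c_j(x)^Td\}+\tfrac12d^THd.$$

If the optimal value is nonnegative, the minimizer solves $Q(x,H)$. Otherwise, solve the parametric quadratic program

$$\min_d\ \max\Big\{\nabla f(x)^Td-\tau,\ \max_j\{c_j(x)+\nabla c_j(x)^Td\}\Big\}+\tfrac12d^THd$$

for a value of $\tau$ at which its optimal value is zero. In both cases the multipliers of the quadratic program satisfy (2.1) and (2.2) for $Q(x,H)$, with $u_0=0$ in the first case.

## 9. Two examples

The first example shows what happens at the boundary of feasibility. The second settles the question about cluster points raised in [7].

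**Example 9.1.** Consider, near $x=0$,

$$\min x\quad\text{subject to}\quad x^2+x^3\le t.$$

For small $t>0$ there is a Kuhn–Tucker point close to $-\sqrt t$, and its Lagrange multiplier tends to infinity as $t\downarrow0$. The origin is a Fritz John point for $t=0$ and an infeasible stationary point for $t<0$. Hypotheses (H1)–(H3) hold at $t=0$ with $e=1$ and $\bar w=(0,1)$. So (7.2) holds with the same constants for all small $|t|$.

Now let $t=0$ and let $x<0$ be small. For every $H>0$, the full step of [7] leads to $x(1+2x)/(2+3x)$. It only halves the error.

For (7.1) with $w=(0,1)$, the model constraint has minimum value $x^3+O(x^4)$, attained where $x+d=O(x^2)$. Hence

$$x^+=-|x|^{3/2}(1+o(1)).$$

The exponent in (7.2) therefore cannot be increased.

**Example 9.2.** Apply the algorithm of [7, Section 4] with any $l_p$-norms, with $H_i=I$ and radii $2\le\sigma_i<\beta_i$, and with a line search that tries the unit step first. Let $\mu_1\in(0,1)$ be its sufficient decrease constant, and put $\theta:=(1-\mu_1)/3$. Consider the following program in $(s,y)\in\mathbb R^2$:

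$$\begin{aligned}\min\quad&2y\\ \text{subject to}\quad&s\,(1-\theta y+\theta y^2)\le0,\\ &-s^2\big(1+(1-2\theta)y\big)-y^2(3-2y)\le0,\\ &-y\le0.\end{aligned}$$

We claim that from every starting point with $0.9<y<1.1$ and $s>0$ sufficiently small, the subsequent iterates are

$$(s_1,0),\quad(\theta s_1,1),\quad(\theta^2s_1,0),\quad(\theta^3s_1,1),\ \dots$$

for some $s_1\in(0,s)$. In both steps below the linearized constraints have a solution of norm at most $2$. The residual of [7] is therefore zero, and its subproblem is the classical one. Only the first constraint is ever violated.

*The step from $(s,y)$ with $0.9<y<1.1$.* Put $p:=1-\theta y+\theta y^2$ and $q:=\theta(2y-1)/p$, so that $0<q<\frac12$. The first and third linearized constraints are

$$d_s\le-s(1+qd_y),\qquad d_y\ge-y.$$

After minimization over $d_s$, the objective $2d_y+\frac12|d|^2$ is increasing in $d_y$. So $d_y=-y$, and the new point is $(qys,0)$. The second linearized constraint holds there, since its left side is $y^2(3-4y)+O(s^2)$.

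The objective falls by exactly its predicted amount. The violation is multiplied by $qy/p<3\theta=1-\mu_1$. Hence the unit step is accepted for every value of the penalty parameter. For $y=1$ the new point is $(\theta s,0)$.

*The step from $(s,0)$.* The first two linearized constraints read

$$\tfrac12s\big(1-(1-2\theta)d_y\big)\le s+d_s\le\theta s\,d_y ,$$

and they force $d_y\ge1$. After minimization over $d_s$, the objective is again increasing in $d_y$. So $d_y=1$, and the new point is $(\theta s,1)$.

The penalty update of [7] gives a parameter $\alpha$ with $\alpha s\ge2+|d|^2\ge3$. The unit step is accepted if

$$2-\alpha(1-\theta)s\le\mu_1(2-\alpha s).$$

By the choice of $\theta$, this inequality is equivalent to $\alpha s\ge3$. The claim follows.

The iterates are bounded and have two cluster points. The point $(0,0)$ is a global minimizer. The point $(0,1)$ is feasible, and its only active constraint has gradient $(1,0)$, while the objective has gradient $(0,2)$. It is neither a Kuhn–Tucker point nor a Fritz John point.

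Thus Corollary 6.3 of [7] cannot be extended to all cluster points, even for polynomial inequalities in two variables. The cause is that the search direction of [7] does not tend to zero as the iterates approach the minimizer. For inequality constraints, Theorem 3.1 excludes this behavior for the subproblem (3.1).
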